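# Imprecise Learning for Undecided Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Imprecise domain generalisation lets the operator of a model choose a level of Conditional Value-at-Risk (CVaR) at deployment. An operator who is unsure of this level has only a distribution over levels, yet must deploy one model. We ask what the learner has to deliver to serve her, when the risks in $d$ domains lie in $[0,1]$. Delivering the Bayes optimal model for every level leaves a worst-case regret of exactly $1/e$, which is no better than a single well-chosen model. With a number of models independent of $d$, the threshold of achievable regret is exactly $1/4$. For small regret $\epsilon$, we determine the logarithm of the required number of models up to constant factors, for every degree of indecision. An operator who knows her tail probability within a factor of two already requires $\exp(\Theta(\epsilon^{-1/2}))$ models, even if they may be combined linearly. The same method shows that $(1+\epsilon)$-approximate portfolios for ordered and symmetric norms have worst-case size $d^{\Theta(1/\sqrt\epsilon)}$, improving the known bound $d^{O(1/\epsilon)}$.

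## 1 Introduction

A model trained on several domains can be judged by its average risk, its worst risk, or something in between. The right choice depends on how the model will be used, which its builders often do not know. Singh et al. (2024) proposed *imprecise learning* to postpone the choice. The learner trains an augmented hypothesis $\bar h(x,\lambda)$ indexed by a CVaR level $\lambda$, and the operator enters her own level at deployment. Ideally, $\bar h(\cdot,\lambda)$ is Bayes optimal at every level.

This ideal presumes that the operator can name her level. Consider a doctor choosing software for a network of hospitals. She wants it to work well at the hardest hospitals, but cannot say whether that means the hardest 5% or the hardest 10%. Singh et al. anticipate this difficulty and observe that elicitation may return a distribution over $\lambda$. It is tempting to think that the learner is unaffected: a model is already available for every level, so the doctor can pick one or blend several. We therefore ask: *Does an augmented hypothesis that serves every decided operator also serve the undecided ones, and if not, how large must it be to do so?*

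We show that it does not, and we quantify both the loss and the cost of repair. Section 2 sets up the problem and reviews related work. Section 3 finds the exact worst-case regret of the Bayes optimal augmented hypothesis. Section 4 contains our main result, a tight trade-off between the accuracy of elicitation and the capacity of the augmented hypothesis. It also gives the threshold $1/4$ and the bound for portfolios. Section 5 concludes, and the proofs follow in Appendix A.

## 2 Preliminaries

A *problem* consists of a class $\mathcal H$ of functions $\mathcal X\to\mathbb R$ and the risks $\mathcal R_1,\dots,\mathcal R_d:\mathcal H\to[0,1]$ of $d\ge2$ domains. It is *convex* if $\mathcal H$ and all the $\mathcal R_i$ are convex. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

### 2.1 Decided and Undecided Operators

**Risk curves.** We index levels by $u=1/(1-\lambda)$. The CVaR of the risk profile of $h$ is (Rockafellar and Uryasev, 2002)

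$$C_h(u)=\min_{\tau\ge0}\Big\{\tau+\frac ud\sum_{i=1}^d(\mathcal R_i(h)-\tau)_+\Big\}.\tag{1}$$

For $u\in[1,d]$, this is a weighted average of the sorted risks, with weights depending only on $u$. On the grid $U_d=\{d/k:k\in[d]\}$, the value $C_h(d/k)$ is the mean of the $k$ largest risks. Thus $u=1$ is the average case, $u=d$ is the worst case, and higher levels add nothing.

Formula (1) makes sense for all $u\ge0$. It places $C_h$ in the class $\mathcal C$ of concave nondecreasing functions $[0,\infty)\to[0,1]$. For $C\in\mathcal C$ and $t\ge1$, concavity gives $C(tu)\le tC(u)$, and hence

$$0\le C(tu)-C(u)\le 1-1/t\le\log t.\tag{2}$$

**Operators.** An *operator* is a probability measure $\nu$ on $[1,d]$. She deploys one model $h$, whose aggregated risk and regret are

$$\rho_\nu(h)=\int C_h\,d\nu,\qquad \mathrm{Reg}_\nu(h)=\rho_\nu(h)-\inf_{g\in\mathcal H}\rho_\nu(g).$$

This differs from the scalarised training objective of Singh et al., where the model varies with the level inside the integral. The operator has *spread at most* $W$ if $\nu$ is supported in some interval $[a,e^Wa]$. In other words, she knows $1-\lambda$ within a factor $e^W$. Spread $0$ describes the *decided* operators, and spread $\log d$ allows all operators.

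### 2.2 Previous Work

**Conditioning on the objective.** Brault et al. (2019) and Dosovitskiy and Djolonga (2020) train one model for a continuum of losses. Singh et al. (2024) apply this idea to CVaR over domains. Liu et al. (2026) condition language models on a CVaR level and extend guarantees from a grid of levels to all levels. Giesen et al. (2012) approximate concave one-parameter families with $\Theta(\epsilon^{-1/2})$ solutions. In each case the user supplies one value of the parameter.

**Portfolios.** The functionals $\rho_\nu$ are the spectral risk measures (Kusuoka, 2001; Acerbi, 2002), known in combinatorial optimisation as ordered norms. The closest work to ours studies *portfolios*: small sets that contain a $(1+\epsilon)$-approximate minimiser of each norm in a class. Size $O(\epsilon^{-1}\log d)$ suffices for top-$k$ norms (Goel and Meyerson, 2006). Size $d^{O(1/\epsilon)}$ suffices for ordered and symmetric monotone norms (Chakrabarty and Swamy, 2019; Gupta et al., 2023).

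Gupta et al. also prove a lower bound $d^{\Omega(1/\log\log d)}$, valid even for logarithmic approximation factors. They show by example that top-$k$ minimisers can be poor for an ordered norm, so the qualitative failure in Section 3 is theirs. We give its exact additive size, allow models to be combined, and obtain matching bounds.

**Techniques.** The two distributions behind the constant $1/e$ come from minimax-regret pricing (Bergemann and Schlag, 2008). We also use the entropy of convex functions (Bronshtein, 1976) and dominating sets in majority tournaments (Alon et al., 2006).

## 3 Bayes Optimal Models under Indecision

Three domains are enough to see the difficulty. Let $\mathcal H$ consist of the mixtures of the models in Table 1, with risks linear in the mixture weights.

*Table 1: Aggregated risks of three models. The undecided operator is $\nu=\frac34\delta_1+\frac14\delta_3$.*

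| Model | Risk profile | $u=1$ | $u=3/2$ | $u=3$ | $\rho_\nu$ |
|---|---|---|---|---|---|
| $f$ | $(0.90,0,0)$ | **0.30** | **0.45** | 0.90 | 0.45 |
| $g$ | $(0.45,0.45,0.45)$ | 0.45 | **0.45** | **0.45** | 0.45 |
| $h$ | $(0.46,0.46,0.01)$ | 0.31 | 0.46 | 0.46 | **0.3475** |

At every level in $[1,3]$, the model $h$ misses the optimum by $0.01$. A Bayes optimal augmented hypothesis therefore never uses it. The undecided operator then has regret $0.1025$, however she blends $f$ and $g$. Our first theorem says how large this loss can be.

**Theorem 3.1.** *Consider a convex problem with a Bayes optimal model $h_u^*\in\arg\min_h C_h(u)$ for each $u\in[1,d]$.*

1. *If $\nu$ has spread at most $W$ and mean $\bar u$, then $\mathrm{Reg}_\nu(h^*_{\bar u})\le\tanh(W/4)$.*
2. *For each $\delta>0$, one fixed convex combination of the $h_u^*$ has regret at most $1/e+\delta$ for every operator.*

*Conversely, for each $\delta>0$:*

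3. *There are a convex problem and an operator for whom every convex combination of Bayes optimal models has regret at least $1/e-\delta$, although some model has regret at most $\delta$ for all operators.*
4. *There is a convex problem in which every model has regret at least $1/e-\delta$ for some decided operator.*

Part 1 gives a rule for deployment: set $1-\lambda$ to the harmonic mean of the elicited tail probabilities. Parts 2 and 4 show that, for decided operators, the largest possible gain in maximum regret from imprecise learning is $1/e$. Parts 2 and 3 show that this worst-case gain disappears when operators are undecided.

## 4 The Width of an Augmented Hypothesis

We now let the learner prepare for indecision by taking $\nu$ itself as an input.

**Definition 4.1 (Width).** An augmented hypothesis is a map $\nu\mapsto\bar h(\cdot,\nu)\in\mathcal H$. Its *width* is the dimension of the linear span of its values. We write $N(d,W,\epsilon)$ for the least $N$ such that every problem with $d$ domains has an augmented hypothesis of width at most $N$ whose regret is at most $\epsilon$ for all operators of spread at most $W$.

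Any architecture of the form $\bar h(x,\nu)=\sum_{j=1}^rc_j(\nu)\phi_j(x)$ has width at most $r$, however complex the $c_j$ and $\phi_j$ are. This includes networks conditioned through their last layer. The simplest example is a *menu* of $r$ models, listed with their risk profiles, from which each operator takes her best.

All our upper bounds are attained by menus. All our lower bounds hold for width, and already for convex problems. The results are therefore the same whether or not models may be combined.

### 4.1 Trading Elicitation against Width

**Theorem 4.2.** *There is an absolute constant $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, $d\ge1/\epsilon$ and $0\le W\le\log d$,*

$$\log N(d,W,\epsilon)=\Theta\Big(\log\frac1\epsilon+\frac1\epsilon\log\big(1+\sqrt{\epsilon W}\big)\Big),$$

*with absolute implied constants.*

The number of domains enters only by limiting the spread. Table 2 lists the three regimes.

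*Table 2: Width required for regret $\epsilon$.*

| Spread | Width |
|---|---|
| $W\le\epsilon\log^2(1/\epsilon)$ | $(1/\epsilon)^{\Theta(1)}$ |
| $\epsilon\log^2(1/\epsilon)\le W\le1/\epsilon$ | $\exp\Theta(\sqrt{W/\epsilon})$ |
| $W\ge1/\epsilon$ | $(2\epsilon W)^{\Theta(1/\epsilon)}$ |

By Theorem 3.1, the Bayes optimal models tolerate spread $4\epsilon$. By Theorem 4.2, no design of polynomial width improves this tolerance by more than a factor $O(\log^2(1/\epsilon))$. Capacity is thus a poor substitute for elicitation. Serving all operators who know their tail probability within a factor of two takes width $\exp\Theta(\epsilon^{-1/2})$.

### 4.2 Arbitrarily Many Domains

Without any elicitation we have $W=\log d$, and the width in Theorem 4.2 grows with $d$. Yet one model achieves any regret above $1/e$ in every convex problem. The next result locates the transition between bounded and unbounded width.

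**Theorem 4.3.** *Write $N(d,\epsilon)=N(d,\log d,\epsilon)$.*

1. *If $1/4<\epsilon\le1$, then $N(d,\epsilon)\le\exp O\big(1/(\epsilon-1/4)\big)$ for all $d$.*
2. *If $0<\epsilon<1/4$, then $N(d,\epsilon)=\Omega_\epsilon(\log d)$ as $d\to\infty$. This holds even if each operator hesitates between only two levels.*
3. *If $1/5<\epsilon<1/4$, then $N(d,\epsilon)=\Theta_\epsilon(\log d)$.*

The menu in part 1 is chosen by a vote. We summarise each pair $(h,\nu)$ by $n$ quantiles of $C_h$ and $n$ quantiles of $\nu$, and group the pairs by how these interleave. Within a group the quantiles act as voters, each preferring larger values. If one pair beats another by a majority, its model can replace the other's at a cost of at most $1/4+3/n$. Majorities may cycle, but a bounded set of pairs beats all the rest.

The menus of Theorems 4.2 and 4.3 can also be built from data. If all empirical risks are uniformly within $\eta$ of the true ones, so is every $\rho_\nu$. Building and consulting the menu with empirical risks then adds at most $2\eta$ to the regret.

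### 4.3 Relative Regret

The same ideas determine the size of general portfolios.

**Theorem 4.4.** *Let $0<\epsilon\le\epsilon_0$ and $d\ge1/\epsilon$. Every nonempty compact $\mathcal D\subseteq\mathbb R_+^d$ has a subset of size $d^{O(1/\sqrt\epsilon)}$ that contains a $(1+\epsilon)$-approximate minimiser over $\mathcal D$ of every symmetric monotone norm. For some polytope $\mathcal D$, size $d^{\Omega(1/\sqrt\epsilon)}$ is necessary even for ordered norms.*

The upper bound improves the exponent $O(1/\epsilon)$ of Chakrabarty and Swamy (2019) and Gupta et al. (2023). The lower bound shows that the new exponent is optimal up to a constant factor.

## 5 Conclusion

Bayes optimality at every CVaR level does not protect an operator who is unsure of her level. The learner can compensate, but the width required grows exponentially in $\sqrt{W/\epsilon}$ over a wide range of spreads. In the worst case, accurate elicitation is a precondition for a compact augmented hypothesis.

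Our analysis has two limitations. First, it is a worst-case analysis. The hard problems are ensembles of many experts, and the constants $1/e$ and $1/4$ describe the limit of many domains. Width also does not bound the parameter count of a network conditioned in its inner layers, and we require the deployed model to lie in $\mathcal H$. Second, we show that the menus exist, but give no efficient algorithm for finding them. The case $\epsilon=1/4$ and the exact exponent of $\log d$ for $\epsilon\le1/5$ remain open.

## Impact Statement

This work is theoretical. It suggests that systems with an adjustable risk level should also be evaluated for users who cannot set that level accurately.

## References

- C. Acerbi. Spectral measures of risk: a coherent representation of subjective risk aversion. *Journal of Banking & Finance*, 26(7), 2002.
- N. Alon, G. Brightwell, H. A. Kierstead, A. V. Kostochka, and P. Winkler. Dominating sets in $k$-majority tournaments. *Journal of Combinatorial Theory, Series B*, 96(3), 2006.
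- D. Bergemann and K. H. Schlag. Pricing without priors. *Journal of the European Economic Association*, 6(2–3), 2008.
- R. Brault, A. Lambert, Z. Szabó, M. Sangnier, and F. d'Alché-Buc. Infinite task learning in RKHSs. *AISTATS*, 2019.
- E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.
- D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. *STOC*, 2019.
- A. Dosovitskiy and J. Djolonga. You only train once: loss-conditional training of deep networks. *ICLR*, 2020.
- J. Giesen, J. K. Müller, S. Laue, and S. Swiercy. Approximating concavely parameterized optimization problems. *NeurIPS*, 2012.
- A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44, 2006.
- S. Gupta, J. Moondra, and M. Singh. Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230, 2023.
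- S. Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3, 2001.
- Z. Liu, F. Wu, B. Summa, and Z. Zheng. Risk-conditioned fine-tuning of large language models. arXiv:2609.08064, 2026.
- R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26(7), 2002.
- A. Singh, S. L. Chau, S. Bouabid, and K. Muandet. Domain generalisation via imprecise learning. *ICML*, 2024.

## A Proofs

### A.1 Useful Results

We use two published theorems.

**Theorem A.1 (Bronshtein, 1976).** *There is an absolute constant $K_0$ such that, for $0<\epsilon\le L$, the concave $L$-Lipschitz functions $[0,1]\to[0,L]$ can be partitioned into at most $\exp(K_0\sqrt{L/\epsilon})$ cells of diameter at most $\epsilon$ in the supremum norm.*

**Theorem A.2 (Alon et al., 2006).** *Given $2k-1$ linear orders on a finite set, there is a subset $D$ of size $O(k\log 2k)$ with the following property. For each $z\notin D$, some $z'\in D$ lies above $z$ in at least $k$ of the orders.*

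The lower bounds rest on three lemmas. The first turns curves into a learning problem.

**Lemma A.3.** *Let $C_1,\dots,C_M\in\mathcal C$. There is a convex problem with models $h_\theta$, indexed by the probability vectors $\theta\in\mathbb R^M$, with two properties.*

1. *On $[1,d]$ we have $C_{h_\theta}=\sum_a\theta_a\tilde C_a$, where $\tilde C_a\in\mathcal C$ agrees with $C_a$ on $U_d$.*
2. *Let $\nu_1,\dots,\nu_M$ be supported on $U_d$, with $\int(C_b-C_a)\,d\nu_a\ge\gamma_a>0$ for all $b\ne a$. An augmented hypothesis with regret at most $\kappa\gamma_a$ for each $\nu_a$ has width at least $(1-\kappa)M$.*

*Proof.* Put $L_a(t)=tC_a(d/t)$ for $t>0$ and $L_a(0)=0$. This function is continuous at $0$, and it is concave as the perspective of a concave function. Being nonnegative on $[0,\infty)$, it is nondecreasing. Also $L_a(1)\le1$. Hence $r_{a,i}=L_a(i)-L_a(i-1)$ lies in $[0,1]$ and is nonincreasing in $i$.

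In domain $i$, let $Y$ be a fair bit and let $X\in\{0,1\}^M$ satisfy $\mathbb P(X_a\ne Y)=r_{a,i}$. Take $h_\theta(x)=\theta^\top x$ with the absolute loss. Since $|\theta^\top X-Y|=\sum_a\theta_a|X_a-Y|$, we get $\mathcal R_i(h_\theta)=\sum_a\theta_ar_{a,i}$. All these profiles are sorted in the same order, so CVaR is linear in $\theta$. The mean of $r_{a,1},\dots,r_{a,k}$ is $L_a(k)/k=C_a(d/k)$. This proves part 1.

For part 2, write $\bar h(\cdot,\nu_a)=h_{\theta^a}$. Its regret is at least $(1-\theta^a_a)\gamma_a$, so $\theta_a^a\ge1-\kappa$. The matrix with rows $\theta^a$ is stochastic, so its eigenvalues have modulus at most one. Its rank is therefore at least its trace, which is at least $(1-\kappa)M$. Since $\theta\mapsto h_\theta$ is linear and injective on $\mathbb R^M$, the width is at least this rank. ∎

We call $\gamma_a$ the *margin*.

**Lemma A.4 (Gilbert–Varshamov).** *For $n\ge1$ and $Q\ge2$, there are at least $Q^{n/4}$ words in $[Q]^n$ that pairwise differ in more than $n/8$ positions.*

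*Proof.* A Hamming ball of radius $n/8$ has at most $Q^{n/8}\sum_{i\le n/8}\binom ni\le Q^{n/8}2^{0.55n}\le Q^{3n/4}$ words. Choose words greedily. ∎

**Lemma A.5.** *Let $d\ge4$, $0<W\le\log d$ and $s\ge2e^{W/2}/d$. Then $U_d\cap[1,e^{W/2}]$ contains at least $W/(4s)$ points whose logarithms pairwise differ by at least $s$.*

*Proof.* If $d/k\le e^{W/2}$, then $k\ge\sqrt d\ge2$, and the next grid point is at logarithmic distance $\log\frac k{k-1}\le2/k\le s$. So for each integer $1\le j\le W/(4s)$, some grid point has its logarithm in $[(2j-1)s,2js]$. Take these points together with $u=1$. ∎

### A.2 Proof of Theorem 3.1

Let $V=\inf_hC_h$. Then $V\in\mathcal C$, and $\inf_h\rho_\nu(h)\ge\int V\,d\nu$ for every $\nu$.

**Part 1.** The case $W=0$ is immediate. Otherwise let $\nu$ be supported in $[a,Ka]$ with $K=e^W$, and write $\bar u=ta$. Jensen's inequality gives $\rho_\nu(h^*_{\bar u})\le V(\bar u)$. Since $V$ lies above its chord, (2) yields

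$$\int V\,d\nu\ge\frac{K-t}{K-1}V(a)+\frac{t-1}{K-1}V(Ka)\ge V(\bar u)-\frac{(K-t)(1-1/t)}{K-1}.$$

The last numerator equals $K+1-t-K/t\le(\sqrt K-1)^2$. The regret is thus at most $(\sqrt K-1)/(\sqrt K+1)=\tanh(W/4)$.

**Part 2.** Fix an integer $n\ge1/\delta$. For $0\le j\le n$, let $u_j$ be the largest $u\in[1,d]$ with $1-V(u)\ge j/n$, or $1$ if there is none. Put $g_j=h^*_{u_j}$. Let $Z$ have density $1/z$ on $[1/e,1]$, and set $J=\lfloor nZ\rfloor$.

Fix $u\in[1,d]$. If $Z\le1-V(u)$, then $u_J\ge u$, so

$$1-C_{g_J}(u)\ge1-V(u_J)\ge Z-1/n.$$

In all cases $1-C_{g_J}(u)\ge0$. Hence

$$\mathbb E[1-C_{g_J}(u)]\ge\mathbb E\big[Z\,\mathbf 1\{Z\le1-V(u)\}\big]-\frac1n\ge1-V(u)-\frac1e-\frac1n.$$

The map $h\mapsto C_h(u)$ is convex, so $g=\mathbb E\,g_J$ satisfies $C_g\le V+1/e+\delta$ on $[1,d]$. Integrate against $\nu$.

**Parts 3 and 4.** Take integers $n\ge1$ and $q\ge3$, and put $\eta=1/q$ and $d=q^{n+3}$. For $0\le j\le n$, let

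$$y_j=e^{-j/n},\qquad B_j(u)=1-y_j\big(1-u/q^{j+1}\big)_+,\qquad B=\min_jB_j.$$

Apply Lemma A.3 to the curves $C_j=(1-\eta)B_j$ and $C_\circ=(1-\eta)B+\eta$.

These curves are constant beyond $q^{n+1}\in U_d$. Below that point, consecutive elements of $U_d$ have ratio at most $1+\eta^2$. By monotonicity and (2), each realised curve $\tilde C$ is within $\eta^2$ of the corresponding $C$ on $[1,d]$. Therefore

$$0<\tilde C_\circ-\min_j\tilde C_j<2\eta\quad\text{on }[1,d].$$

So no Bayes optimal model puts weight on $\circ$, while the model $\circ$ has regret at most $2\eta$ for every operator.

Let $\nu$ be supported on $\{1,q,\dots,q^n\}\subseteq U_d$, with $\nu([1,q^j])=1/(ey_j)$. The function $1-B_j$ is at most $y_j$ and vanishes from $q^{j+1}$ onwards. Thus $\int(1-B_j)\,d\nu\le1/e$ for every $j$. On the other hand, $1-B(q^j)\ge(1-\eta)y_j$, so

$$\int(1-B)\,d\nu\ge\frac{1-\eta}e\big(1+n(1-e^{-1/n})\big).$$

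The right side tends to $2/e$ as $n,q\to\infty$. Hence $\min_j\int(C_j-C_\circ)\,d\nu\ge1/e-o(1)$, which proves part 3.

Now delete $\circ$ from the problem. On the support of $\nu$ we have $V=(1-\eta)B\le C_\circ$. Every remaining model $h$ therefore has $\int(C_h-V)\,d\nu\ge1/e-o(1)$, and its regret is at least this large at some level. This proves part 4. ∎

### A.3 Proof of Theorem 4.2

Write $\Phi=\epsilon^{-1}\log(1+\sqrt{\epsilon W})$. This is $\Theta(\sqrt{W/\epsilon})$ when $\epsilon W\le1$, and $\Theta(\epsilon^{-1}\log(2\epsilon W))$ when $\epsilon W\ge1$.

#### A.3.1 Upper bound

**Lemma A.6.** *For $0<\epsilon\le1/2$ and $W\ge0$, the class $\mathcal C$ can be partitioned into $\exp O(\log(1/\epsilon)+\Phi)$ cells, such that two curves in the same cell differ by at most $\epsilon$ on $[1,e^W]$.*

*Proof.* Suppose first that $W\le1$. Record $z=\lfloor C(1)/\epsilon\rfloor$. By (2), $C$ is $1$-Lipschitz on $[1,\infty)$. So Theorem A.1 applies to $t\mapsto C(1+t(e^W-1))-z\epsilon$ with $L=\epsilon+2W$. The logarithm of the number of cells is at most $\log(1+1/\epsilon)+K_0\sqrt{1+2W/\epsilon}$, as required.

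Now let $W>1$, and put $T=\lceil W/\log2\rceil$ and $K=\lfloor1/\epsilon\rfloor$. Record $z_j=\lfloor C(2^j)/\epsilon\rfloor$ for $-1\le j\le T$. This sequence is nondecreasing in $\{0,\dots,K\}$, so there are at most $\binom{T+2+K}K$ records. For $a\le b$ we have $\log\binom{a+b}a\le a\log(2eb/a)$. The logarithm of the number of records is thus $O(\sqrt{TK})$ if $T+2\le K$, and at most $K\log(2e(T+2)/K)$ otherwise. Both are $O(\Phi)$.

Fix a record. For $0\le j<T$, let $D_j=z_{j+1}-z_{j-1}$ and consider

$$f_j(t)=C(2^j(1+t))-z_j\epsilon,\qquad t\in[0,1].$$

Its values lie in $[0,(D_j+1)\epsilon]$, so nothing more is needed when $D_j=0$. By concavity, its slope is at most $2(C(2^j)-C(2^{j-1}))\le2(D_j+1)\epsilon$. When $D_j\ge1$, Theorem A.1 with $L=4D_j\epsilon$ gives at most $\exp(2K_0\sqrt{D_j})$ cells for $f_j$.

The $D_j$ are nonnegative integers with sum at most $2K$. Hence $\sum_j\sqrt{D_j}\le\min\{2K,\sqrt{2KT}\}=O(\Phi)$. ∎

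Apply the lemma with $W+\epsilon$ in place of $W$, which increases $\Phi$ by at most one. Let $G=\{e^{j\epsilon}:j=0,1,\dots\}\cap[1,d]$. Assign each pair $(h,a)\in\mathcal H\times G$ to the cell of the curve $t\mapsto C_h(at)$, which belongs to $\mathcal C$. From each occupied cell, choose a pair $(g,b)$ with $b$ as large as possible, and put $g$ on the menu.

An operator of spread at most $W$ is supported in $[a,ae^{W+\epsilon}]$ for some $a\in G$. Given any $h$, let $(g,b)$ be the pair chosen from the cell of $(h,a)$. Since $b\ge a$,

$$C_g(at)\le C_g(bt)\le C_h(at)+\epsilon\qquad\text{for }1\le t\le e^{W+\epsilon}.$$

Thus $\rho_\nu(g)\le\rho_\nu(h)+\epsilon$. As $h$ was arbitrary, the best model on the menu has regret at most $\epsilon$.

#### A.3.2 Lower bound

**(1) Moderate spread.** Suppose $\epsilon\le W\le1/(196\epsilon)$, and let $s=14\sqrt{\epsilon W}\le1$. The quantity $2e^{W/2}/d$ is at most $4\epsilon$ if $W\le1$, and at most $2/\sqrt d\le2\sqrt\epsilon$ otherwise. In both cases it is at most $s$. Lemma A.5 therefore gives a set $S$ with $|S|\ge\sqrt{W/\epsilon}/56$.

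Let $\psi(t)=t-1-\log t\ge0$. For $a\in S$, define

$$F(u)=\frac14+\frac{\log u-e^{-W}(u-1)}{4W},\qquad \ell_a(u)=F(u)+\frac{\psi(u/a)}{4W}.$$

The function $\ell_a$ is affine. Its slope is $(1/a-e^{-W})/(4W)\ge0$, and its intercept is $\frac14+(\log a-1+e^{-W})/(4W)\ge0$. So for every nonempty $A\subseteq S$, the curve $C_A=\min\{1,\min_{a\in A}\ell_a\}$ belongs to $\mathcal C$.

We have $F\le1/2$ on $S$, and $\psi(t)\ge s^2/3$ whenever $|\log t|\ge s$. Since $s^2/(12W)>16\epsilon$, for $\epsilon\le1/32$ it follows that

$$C_A=F\ \text{ on }A,\qquad C_A\ge F+16\epsilon\ \text{ on }S\setminus A.\tag{3}$$

First carry out this construction with $W=1$, and use the singletons $A=\{a\}$ with the decided operators $\delta_a$. Lemma A.3 gives

$$N(d,0,\epsilon)\ge\epsilon^{-1/2}/112.\tag{4}$$

For general $W$ in the stated range, form $n=\lfloor|S|/2\rfloor$ disjoint pairs in $S$. If $n\ge1$, each word $w$ of Lemma A.4 with $Q=2$ selects a set $A_w$ containing one point from each pair. Let $\nu_w$ be uniform on $A_w$, so that its spread is at most $W$. By (3), the curves $C_{A_w}$ have margin at least $16\epsilon/8=2\epsilon$. Lemma A.3 gives $N\ge2^{n/4}/2$, which is trivial if $n=0$.

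Since $N$ is nondecreasing in $W$, we conclude that for every $W\in[0,\log d]$,

$$\log N\ge\Omega\big(\min\{\sqrt{W/\epsilon},\,1/\epsilon\}\big)-O(1).\tag{5}$$

**(2) Large spread.** Let $n\ge1$ and $Q,q\ge2$ be integers, put $k=2n$, and suppose $kQ\log q\le W$. Then $v_p=d/q^{kQ-p}$ lies in $U_d$ for $0\le p\le kQ$. For $a\in[Q]^k$, set $p_j(a)=(j-1)Q+a_j$ and

$$C_a(u)=\frac1k\sum_{j=1}^k\min\{1,u/v_{p_j(a)}\},\qquad \nu_a=\frac1k\sum_{i=1}^k\delta_{v_{p_i(a)-1}}.$$

Each $C_a$ is in $\mathcal C$, each $\nu_a$ has spread at most $W$, and

$$\int C_b\,d\nu_a=\frac1{k^2}\sum_{i,j}\min\{1,q^{p_i(a)-1-p_j(b)}\}.$$

A term equals one if $j<i$, or if $j=i$ and $b_i<a_i$. When $b=a$, a term with $j\ge i$ is at most $q^{-1-(j-i)}$, so these terms sum to at most $k/(q-1)$. Hence

$$\int(C_b-C_a)\,d\nu_a\ge\frac{\#\{i:b_i<a_i\}}{k^2}-\frac1{k(q-1)}.$$

Encode $w\in[Q]^n$ as $a=(w_1,\dots,w_n,Q+1-w_1,\dots,Q+1-w_n)$. If $b$ encodes $w'$, the count above is the Hamming distance $d_H(w,w')$. Thus

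$$\int(C_b-C_a)\,d\nu_a\ge\frac{d_H(w,w')}{4n^2}-\frac1{2n(q-1)}.\tag{6}$$

For $\epsilon W\ge1$, take $q=33$, $n=\lfloor1/(128\epsilon)\rfloor$ and $Q=\lfloor W/(2n\log33)\rfloor\ge2\epsilon W$. By (6), the words of Lemma A.4 have margin at least $1/(64n)\ge2\epsilon$. Lemma A.3 gives

$$N\ge\tfrac12(2\epsilon W)^{n/4}.\tag{7}$$

**(3) Combining the bounds.** By (5) and (7), $\log N\ge\Omega(\Phi)-O(1)$. By (4), $\log N\ge\frac12\log(1/\epsilon)-O(1)$. Average these inequalities and take $\epsilon_0$ small enough. ∎

### A.4 Proof of Theorem 4.3

**Lower bound.** The derivation of (6) did not involve $\epsilon$. Use it with $W=\log d$, $n=1$ and all $Q=\lfloor\log d/(2\log q)\rfloor$ words. Each operator is then supported on two levels, and the margin is $\gamma=\frac14-\frac1{2(q-1)}$. Given $\epsilon<1/4$, fix $q$ so that $\gamma>\epsilon$. For large $d$, Lemma A.3 gives $N(d,\epsilon)\ge(1-\epsilon/\gamma)Q$. This proves part 2.

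**Quantiles.** Fix $n\ge1$ and let $G=\{e^{t/n}:t=0,1,\dots\}\cap[1,d]$. Given a pair $(h,\nu)$, let $\nu^-$ be $\nu$ rounded down to $G$. For $i,j\in[n]$, define

$$x_i=\min\{u\in G:C_h(u)\ge i/n\},\qquad y_j=\min\{u\in G:\nu^-([1,u])\ge j/n\},$$

with $\min\emptyset=\infty$. Put $P(x,y)=n^{-2}\#\{(i,j):x_i\le y_j\}$.

With $F=\lfloor nC_h\rfloor/n$, we have $P(x,y)=\frac1n\sum_jF(y_j)$. This is a right Riemann sum of a nondecreasing $[0,1]$-valued function, namely $F$ composed with the quantile function of $\nu^-$. It therefore exceeds $\int F\,d\nu^-$ by between $0$ and $1/n$. By (2), $\rho_\nu(h)$ exceeds the same integral by between $0$ and $2/n$. Consequently, for any model $h'$ with quantiles $x'$,

$$\rho_\nu(h')-\rho_\nu(h)\le P(x',y)-P(x,y)+3/n.\tag{8}$$

Merge $x$ and $y$ into a sorted list $z_1\le\dots\le z_{2n}$, placing entries of $x$ first in ties. Call $z$ the *list* of the pair. Its *type* is the set $I\subseteq[2n]$ of positions occupied by $x$. The tie rule ensures that

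$$b<a,\quad b\notin I,\quad a\in I\quad\Longrightarrow\quad z_b<z_a.\tag{9}$$

**Lemma A.7.** *Let $(h,\nu)$ and $(h',\nu')$ have the same type, with lists $z$ and $z'$. Let $A_1,\dots,A_r$ be the maximal intervals of integers in $A=\{c:z'_c<z_c\}$. Then*

$$\rho_\nu(h')-\rho_\nu(h)\le\frac1{4n^2}\sum_{t=1}^r|A_t|^2+\frac3n.$$

*Proof.* A pair of positions $a\in I$, $b\notin I$ is counted by $P(x',y)$ but not by $P(x,y)$ exactly when $z'_a\le z_b<z_a$. This forces $b<a$. For every $c$ with $b\le c\le a$, we then have

$$z'_c\le z'_a\le z_b\le z_c.$$

By (9), the last inequality is strict if $c\in I$, and the first is strict if $c\notin I$. So every such $c$ lies in $A$, and $a,b$ belong to the same interval $A_t$. That interval contains at most $|A_t\cap I|\,|A_t\setminus I|\le|A_t|^2/4$ such pairs. Now apply (8). ∎

**Part 1.** Fix a type. Only finitely many lists occur with it. For each $c\le2n-1$, order these lists by their $c$-th coordinate, breaking ties arbitrarily. Let $D$ be the set given by Theorem A.2. For each list in $D$, choose a pair with that type and list, and put its model on the menu.

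Every list $z$ of this type has some $z'\in D$, possibly $z$ itself, with $z'_c\ge z_c$ in at least $n$ coordinates. Thus $|A|\le n$. By Lemma A.7, for every $(h,\nu)$ the menu contains a model $h'$ with $\rho_\nu(h')\le\rho_\nu(h)+1/4+3/n$. There are at most $4^n$ types, so the menu has size $O(4^nn\log2n)$. Take $n=\lceil3/(\epsilon-1/4)\rceil$.

**Part 3.** Let $n=5k$. Group the pairs by their type and by the value of $z_{2k+1}$. There are at most $4^n(n\log d+2)$ groups. In each group, apply Theorem A.2 to the $8k-1$ coordinates $c>2k+1$, and build the menu as before.

The set $A$ now omits $2k+1$. It has at most $2k$ elements below this position and fewer than $4k$ above it. By Lemma A.7, the regret is at most

$$\frac{(2k)^2+(4k)^2}{100k^2}+\frac3n=\frac15+\frac3n.$$

For $\epsilon>1/5$, choose $k$ with $3/n\le\epsilon-1/5$. The menu has size $O_\epsilon(\log d)$, and part 2 supplies the matching lower bound. ∎

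### A.5 Proof of Theorem 4.4

**Upper bound.** We use the classical dominance principle (see Gupta et al., 2023, Lemma 2). For $r,r'\in\mathbb R_+^d$, if every top-$k$ sum of $r$ is at most that of $r'$, then $\|r\|\le\|r'\|$ for every symmetric monotone norm.

If $0\in\mathcal D$ there is nothing to prove. Otherwise, rescale so that $\min_{\mathcal D}\|r\|_1=1$, and keep a minimiser $r^0$. Any $r$ with $\|r\|_1\ge d$ has all top-$k$ sums at least one, so $r^0$ is at least as good for every such norm.

For the remaining $r$, define $C_r$ by (1). It is concave and nondecreasing, with $C_r(1)\in[1/d,1]$ and $C_r(tu)\le tC_r(u)$ for $t\ge1$. For $0\le j<T=\lceil\log_2d\rceil$, record the following.

- The integer $z_j=\lfloor\epsilon^{-1}\log C_r(2^j)\rfloor$. There are at most $2+\epsilon^{-1}\log d$ choices for $z_0$, and at most $2+1/\epsilon$ for each increment.
- The cell, from Theorem A.1 with $L=1$, of the function $t\mapsto C_r(2^j(1+t))/C_r(2^j)-1$. This function is concave, nondecreasing and lies between $0$ and $t$, so it is $1$-Lipschitz.

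There are $\exp O(T/\sqrt\epsilon)=d^{O(1/\sqrt\epsilon)}$ records. Two curves with the same record are within a factor $e^\epsilon(1+\epsilon)\le1+3\epsilon$ on $[1,d]$. By the dominance principle, so are all symmetric monotone norms of the two vectors. Keep one vector per record, and replace $\epsilon$ by $\epsilon/3$.

**Lower bound.** Lemma A.5 with $W=\log d$ and $s=12\sqrt\epsilon$ gives a set $S$ with $|S|\ge\log d/(48\sqrt\epsilon)$. For $a\in S$, let

$$F(u)=\tfrac12\sqrt{u/d},\qquad \ell_a(u)=\frac{\sqrt a+u/\sqrt a}{4\sqrt d}=F(u)\cosh\big(\tfrac12\log(u/a)\big).$$

For nonempty $A\subseteq S$, put $C_A=\min\{1,\min_{a\in A}\ell_a\}\in\mathcal C$. We have $F\le1/2$ on $S$ and $\cosh(s/2)\ge1+16\epsilon$. Hence $C_A=F$ on $A$, and $C_A\ge(1+16\epsilon)F$ on $S\setminus A$.

Choose the sets $A_w$ as in Appendix A.3.2, with $n=\lfloor|S|/2\rfloor$. Let $\nu_w$ be supported on $A_w$, with masses proportional to $1/F(u)$. For $w'\ne w$, more than an eighth of $A_w$ lies outside $A_{w'}$, so

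$$\int C_{A_{w'}}\,d\nu_w\ge(1+2\epsilon)\int C_{A_w}\,d\nu_w.$$

Apply Lemma A.3 with $\gamma_w=2\epsilon\int C_{A_w}\,d\nu_w$ and $\kappa=1/2$. The risk profiles of the resulting problem form a polytope $\mathcal D$, and each $\rho_{\nu_w}$ is an ordered norm of the profile. A $(1+\epsilon)$-approximate portfolio yields a menu with regret at most $\gamma_w/2$ for each $\nu_w$. Its size is therefore at least $2^{n/4}/2=d^{\Omega(1/\sqrt\epsilon)}$. ∎
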